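# Imperfect Recall as a Substitute for Control in AI Delegation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal commits to a way of testing an AI that cannot tell tests from deployment. Her only sanction is to withhold deployment. With two types and two actions, Chen, Ghersengorin and Petersen (2024) show that she approaches her first-best as the number of tests $N$ grows. We allow any finite action set and any prior over types that can gain from deployment. The principal then approaches the payoff she would get by dictating the AI's action, subject to truthful reporting and participation. Her loss is $O((N\ln N)^{-1/4})$ if there are finitely many types, or if the AI can send a report and its possible gain is bounded away from zero. This rate cannot be improved in general. In the two-type model we find the optimal loss together with its leading constant: it has order $(N\ln N)^{-1/4}$ when she wants to discipline the misaligned type, and is exponentially small when she wants to screen it. If $N$ bounds only the expected number of tests, the optimal worst-case rate becomes $N^{-1/3}$.

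## 1 Introduction

An AI system that recognises an evaluation can behave well in it and badly afterwards. Chen, Ghersengorin and Petersen (2024), henceforth CGP, study a remedy. The principal makes tests look like the real task and resets the agent's memory between them, so that one mixed action governs both testing and deployment. Their main result concerns an aligned and a misaligned type choosing between a good and a bad action. With commitment and many tests, the principal either *screens* out the misaligned type or *disciplines* it until it gains nothing from deployment.

That result leaves two questions. What can testing achieve when there are many ways to act and many ways to be misaligned? And how many tests does it take? We answer both, keeping CGP's assumptions that the principal commits and that the agent cannot distinguish episodes.

Our benchmark is a principal who can dictate the deployed agent's action, although she must still elicit its type and secure its participation. Take any finite action set and any set of types whose possible gain from deployment is bounded away from zero. We show that one report and $N$ tests reproduce *every* rule available to this principal, with error $O((N\ln N)^{-1/4})$ for all types at once (Proposition 1). Nothing outside this set of rules can be implemented. With finitely many types, the same rate is attainable without the report. For an arbitrary prior over types that can gain from deployment, the benchmark payoff is attainable in the limit without the report (Proposition 2). CGP's main result is the special case of their two types and two actions.

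We then solve for the optimal loss in CGP's own model (Proposition 3). When disciplining is best, it is asymptotic to an explicit constant times $(N\ln N)^{-1/4}$, so the general rate is sharp. When screening is best, we give an exact formula for every $N$, allowing reports. Except in a boundary case, the optimal loss is smaller by a factor of order $N$ than under CGP's policy of deploying only after a perfect record.

Finally, if only the expected number of tests is limited, the rate improves to $N^{-1/3}$. This is also sharp (Proposition 4).

**Related literature.** The closest work is CGP, which builds on the absentmindedness of Piccione and Rubinstein (1997). The testing technology, the two benchmark payoffs, and the perfect-record and cutoff policies are CGP's. They give no rate for disciplining under imperfect recall and suggest finite-$N$ comparisons as a direction for research. Kovařík et al. (2025) analyse variants of the game under the perfect-record policy, and Tewolde et al. (2026) study algorithms for the agent's problem. Bergemann, Koh and Morris (2026) characterise implementation for general AI types when the designer sets rewards and permissions. Condorelli (2026) attains a participation-constrained benchmark by reprogramming the agent. Our principal has none of these instruments.

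Enforcing behaviour through empirical frequencies goes back at least to Radner (1985) and Jackson and Sonnenschein (2007). Rates of convergence under moral hazard with wages are studied by Frick, Iijima and Ishii (2023) for finitely many actions, and by Liu et al. (2025) for a continuous action. Like Liu et al., we derive lower bounds from a local incentive constraint and a statistical inequality. Our only reward is deployment, so withholding it also hurts the principal.

The proofs borrow several devices. Mixing a small incentive-providing lottery into the target comes from virtual implementation (Abreu and Matsushima, 1992). Our quadratic perturbation is a form of Moreau's (1965) regularisation. Obtaining exact incentives by transforming samples into coin tosses is in the spirit of Dughmi et al. (2017). The sequential test is Wald's (1947), and rewarding confession echoes Kaplow and Shavell (1994).

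## 2 Model: deceptive alignment with general preferences

There is a set $\mathcal A$ of $m\ge2$ actions. The agent chooses a distribution $p$ from a compact convex set $P\subseteq\Delta(\mathcal A)$ with at least two elements. The leading case is $P=\Delta(\mathcal A)$. If the agent is deployed with probability $t$ and plays $p$, the *outcome* is the vector $tp$. The set of outcomes is
$$K=\{tp:\ t\in[0,1],\ p\in P\}.$$
We write $E$ for the linear span of $P$ and $|\cdot|$ for the Euclidean norm.

An agent of type $u$ values outcome $x$ at $u\cdot x$, so non-deployment is worth zero. Projecting onto $E$ and rescaling do not change preferences, so we take types to be unit vectors in $E$. They are drawn from a prior $\mu$ on a Borel set $\Theta$. The principal's payoff is $v(u)\cdot x$, where $v$ is bounded and Borel.

We assume throughout that every type can gain from deployment: $\max_{p\in P}u\cdot p>0$. We say that $\Theta$ has *margin* $\kappa\in(0,1]$ if this maximum is at least $\kappa$ for every $u\in\Theta$. Every finite $\Theta$ has a margin.

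**Remark 1.** *General sets $P$ cover tasks with states. Suppose each episode draws an independent state from a fixed distribution on a finite set. The agent observes it, and so does the principal in tests. Then $\mathcal A$ is the set of state–action pairs and $P$ is the set of distributions with the given state marginal.*

The timing is as follows.

1. The principal commits to an *IR-mechanism*: a set of reports and a policy for each. A policy decides, possibly at random and as a function of the actions seen, when to stop testing and whether to deploy.
2. The agent learns its type, sends a report $j$ and chooses $p\in P$.
3. Its actions in the tests, and in deployment if it is deployed, are independent draws from $p$.

Let $f_j(p)$ be the probability of deployment. As in CGP, the agent optimises *ex ante*, so a best reply maximises $f_j(p)\,u\cdot p$. We consider mechanisms in which best replies exist. Randomising over best replies only averages payoffs, so we take them to be pure in $(j,p)$. A mechanism is *report-free* if it has a single policy, as in CGP.

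**The full-control benchmark.** Call a rule $x:\Theta\to K$ *feasible* if
$$u\cdot x(u)\ge\max\{0,\ u\cdot x(w)\}\qquad\text{for all }u,w\in\Theta.$$
These are the rules available to a principal who can enforce any outcome, but must respect the agent's private information and its option to walk away. Her value is the *full-control payoff*
$$\sup_{x\text{ feasible and Borel}}\int v(u)\cdot x(u)\,d\mu(u).\tag{FC}$$

**The two-type model.** In CGP, $\mathcal A=\{g,b\}$, $P=\Delta(\mathcal A)$, and we identify $p$ with the probability of $g$. The principal and the aligned type get $G>0$ from $g$ and $-1$ from $b$. The misaligned type has probability $\pi\in(0,1)$ and gets $-1$ from $g$ and $R>0$ from $b$. Put
$$r=\frac R{R+1},\qquad s=\frac1{G+1}.$$
Conditional on deployment, the principal gets $(G+1)(p-s)$ and the misaligned type gets $(R+1)(r-p)$.

Participation requires $p\le r$ whenever the misaligned type is deployed. It is feasible to deploy the aligned type at $p=1$ and either exclude the misaligned type or deploy it at $p=r$. If $RG\le1$, then $r\le s$: *screening is best*, and (FC) equals CGP's perfect screening payoff
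$$(1-\pi)G.\tag{PS}$$
If $RG>1$, *disciplining is best*, and (FC) equals their maximal disciplining payoff
$$(1-\pi)G+\pi(G+1)(r-s).\tag{MD}$$

## 3 Imperfect recall: implementation and rates

### 3.1 Commitment leads to full control

**Proposition 1 (Implementation).** *The outcomes of best replies to any IR-mechanism form a feasible rule. Conversely, suppose $\Theta$ has margin $\kappa$. There is a constant $C$, depending only on $P$ and $\kappa$, with the following property. For every feasible rule $x$ and every $N\ge C$, some IR-mechanism with at most $N$ tests gives each type $u$ a unique best reply, whose outcome $y(u)$ satisfies*
$$|y(u)-x(u)|\le C\,(N\ln N)^{-1/4}.$$
*In particular, the principal can come within $O((N\ln N)^{-1/4})$ of* (FC).

The constant $C$ does not depend on the rule, the prior or the number of types.

The law of large numbers alone does not give this result. With a continuum of types, many are nearly indifferent between very different outcomes, and a small statistical error can tip them the wrong way. An agent can also misreport and then deviate from the behaviour expected of the reported type.

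We therefore perturb the rule and implement the perturbed rule exactly. The perturbation gives every type a small rent, keeps every deployment probability below one, and makes misreporting strictly costly. After a report $u$, the principal runs $2m+1$ statistical checks. One is calibrated so that any gain to type $u$ from shifting its behaviour is offset by a lower chance of passing. The others come in opposed pairs, one pair per action. Each pair has no first-order effect, but together they penalise deviations enough to deter every other type that might have sent the report.

As an illustration, suppose the principal in CGP's model does not know $R$. A misaligned type ranks outcomes by $rt-x_g$, where $t$ is its deployment probability, and the principal gets $(G+1)(x_g-st)$. This is the problem of a seller with cost $s$ facing a buyer with value $r$, where $x_g$ is the payment. A posted price is optimal there (Myerson, 1981; Riley and Zeckhauser, 1983), and it is feasible here alongside deploying the aligned type at $p=1$. Hence (FC) equals
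$$(1-\pi)G+\pi(G+1)\max_{c\in[0,1]}(c-s)\Pr(r\ge c).$$

### 3.2 Robustness to the absence of reports

**Proposition 2 (Report-free mechanisms).**

*(i) If $\Theta$ is finite and $x$ is feasible, there are report-free mechanisms with at most $N$ tests in which every best reply of every type $u$ has an outcome within $O((N\ln N)^{-1/4})$ of $x(u)$. The constant may now depend on $\Theta$ and $x$.*

*(ii) For any prior, with or without a margin, there are report-free mechanisms with $N$ tests whose payoffs converge to* (FC) *under every measurable selection of best replies.*

For part (i), we assign distinct types slightly different behaviour. A short preliminary round of tests then reveals the report that the agent would have sent. For part (ii), the principal estimates the agent's strategy and treats it as if it had sent the report most favourable to that strategy.

### 3.3 Sharp rates for screening and disciplining

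Consider the two-type model. Let $V_N$ be the supremum of the principal's payoff over all IR-mechanisms with at most $N$ tests, allowing reports and adaptive stopping, and breaking the agent's ties in her favour.

**Proposition 3 (Optimal loss).**

*(i) (Screening-is-best) If $RG\le1$, then for every $N\ge1$,*
$$V_N=\max\{0,\ (1-\pi)G-\pi\rho_N\},\qquad\text{where }\ \rho_N=\frac1{N+1}\left(\frac{Nr}{N+1}\right)^N\sim\frac{r^N}{eN}.$$
*Report-free policies attain a loss of $(1+o(1))\pi\rho_N$ relative to* (PS).

*(ii) (Disciplining-is-best) If $RG>1$, then as $N\to\infty$,*
$$\text{(MD)}-V_N\sim2\pi(G+1)\sqrt{r-s}\,\left(\frac{2r(1-r)}{N\ln N}\right)^{1/4}.$$
*Report-free cutoff policies attain this loss to leading order.*

In part (i), deploying only after a perfect record induces $p=Nr/(N+1)$, as CGP show. The resulting loss is
$$\pi\rho_N\left(1+N\,\frac{1-RG}{R+1}\right).$$
The misaligned type must get some rent, because it can imitate the aligned one. The cheapest way to pay that rent is to let it confess and then deploy it with a tiny probability. Without reports, failing every test serves as the confession.

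In part (ii), one might expect a loss near $N^{-1/2}$, the precision with which $p$ can be estimated. Incentives make it much larger. Suppose the misaligned type plays $r-\beta$ and is rejected with probability $\alpha$. Lowering $p$ by a further $\beta$ would double its payoff in deployment, so its chance of passing must have slope about $1/\beta$. But a policy that rejects with probability $\alpha$ has slope at most of order $\alpha\sqrt{N\ln(1/\alpha)}$. This bounds the product $\alpha\beta$ from below, and the principal pays for both factors.

## 4 Sequential testing

Say that a mechanism has *expected budget* $N$ if the expected number of tests is at most $N$ for every report and every $p\in P$.

**Proposition 4 (Sequential mechanisms).**

*(i) Propositions 1 and 2(i) hold for mechanisms with expected budget $N$, with $N^{-1/3}$ in place of $(N\ln N)^{-1/4}$.*

*(ii) In the two-type model with $RG>1$, there is $c>0$ such that, for all large $N$, every IR-mechanism with expected budget $N$ yields at most* (MD) $-\,cN^{-1/3}$.

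A sequential policy passes most agents early and spends many tests before rejecting one. Its slope can then be of order $\sqrt{\alpha N}$, which relaxes the trade-off between $\alpha$ and $\beta$.

| Setting | At most $N$ tests | Expected budget $N$ |
|---|---|---|
| Types with a margin, with reports | $O((N\ln N)^{-1/4})$ | $O(N^{-1/3})$ |
| Finitely many types, report-free | $O((N\ln N)^{-1/4})$ | $O(N^{-1/3})$ |
| Two types, $RG>1$ | exact order $(N\ln N)^{-1/4}$, with its constant | exact order $N^{-1/3}$ |

Table 1: The principal's loss relative to (FC).

## 5 Concluding remarks

With commitment and indistinguishable tests, the power to refuse deployment is asymptotically as valuable as the power to dictate actions. Convergence can be slow, however, when the principal wants to deploy an agent while leaving it almost no rent.

**Comparison with perfect recall.** Our lower bounds concern imperfect recall. The formula in CGP's proof of their Proposition 4 shows that, in the two-type model, their stochastic mechanism with perfect recall approaches (MD) geometrically, with ties broken in the principal's favour. Proposition 3 shows that no IR-mechanism matches this speed.

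**Open questions.** We do not know whether report-free mechanisms attain the rate of Proposition 1 for infinite type spaces. We have not determined the leading constant in Proposition 4. Our results also do not cover a principal without commitment, or an agent with signals about whether it is being tested.

# Appendices

## A Omitted Proofs

### A.1 Proof of Proposition 1

Every type can copy another type's reply, and can secure a non-negative payoff by playing its favourite $p$. This proves the first claim. The converse uses three lemmas.

**Lemma 1 (Cutoffs).** *Let $n\to\infty$, let $q=q_n$ converge to a point of $(0,1)$, and let $\alpha=n^{-1/4+o(1)}$. Let $k$ be the largest integer with $\Pr(\mathrm{Bin}(n,q)<k)\le\alpha$, and put $F(p)=\Pr(\mathrm{Bin}(n,p)\ge k)$. For large $n$, $F$ is increasing and log-concave, and*
$$nq-k\sim\sqrt{2nq(1-q)\ln(1/\alpha)},\qquad F'(q)\ge(1-o(1))\,\alpha\sqrt{\frac{2n\ln(1/\alpha)}{q(1-q)}}.$$

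*Proof.* Let $X\sim\mathrm{Bin}(n,q)$, so that $\Pr(X<k)\le\alpha<\Pr(X\le k)$. By the Berry–Esseen theorem, both probabilities are within $O(n^{-1/2})=o(\alpha)$ of the standard normal distribution function at $(k-nq)/\sqrt{nq(1-q)}$. Inverting the normal tail gives the first estimate. In particular, $k/n-q\to0$.

The derivative $F'(p)=k\binom nkp^{k-1}(1-p)^{n-k}$ is a log-concave density. The distribution function of such a density is log-concave (Bagnoli and Bergstrom, 2005).

For $1\le j\le k$,
$$\frac{\Pr(X=j-1)}{\Pr(X=j)}\le\frac{k(1-q)}{(n-k)q}=1-\frac{nq-k}{(n-k)q}.$$
Summing the geometric series gives $\alpha<\Pr(X=k)\,(n-k)q/(nq-k)$. Therefore
$$F'(q)=\frac kq\Pr(X=k)\ge(1-o(1))\,\alpha\,\frac{nq-k}{q(1-q)},$$
which gives the second estimate. □

A *check* observes independent tosses of a coin with heads probability $\frac12+z$, where $|z|\le\frac14$, and passes with probability $\Phi(z)>0$. It is a *$\delta$-check* if $\Phi(0)\ge1-\delta$ and, for some $S\ge1/\delta$,
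$$\ln\frac{\Phi(z)}{\Phi(0)}\le Sz-\min\left\{\frac{z^2}{\delta^3},\frac{|z|}{\delta}\right\}\qquad\text{for all }|z|\le\tfrac14.\tag{1}$$

**Lemma 2 (Checks).** *For all small $\delta$, there is a $\delta$-check with $n=\lceil3\delta^{-4}/\ln(1/\delta)\rceil$ tosses.*

*Proof.* Apply Lemma 1 with $q=\frac12$ and $\alpha=\delta$. Set $\Phi(z)=F(\frac12+z)$, $\Psi=\ln\Phi$ and $S=\Psi'(0)$. Then $\Phi(0)\ge1-\delta$,
$$S\ge(1-o(1))\sqrt{24}/\delta\ge4/\delta,\qquad n/2-k\sim\sqrt{3/2}\,\delta^{-2}.$$
For $|z|\le\delta^2$ we have $n|z|=o(\delta^{-2})$, and hence
$$\frac{\Phi''(z)}{\Phi'(z)}=-\frac{(n+1)/2-k+(n-1)z}{1/4-z^2}\le-\delta^{-2}.$$
Thus $\Psi''=\Psi'\,\Phi''/\Phi'-(\Psi')^2\le-\delta^{-2}\Psi'$ on this interval. For $0\le z\le\delta^2$ it follows that
$$\Psi'(z)\le Se^{-z/\delta^2}\le S\left(1-\frac z{2\delta^2}\right),\qquad\Psi'(-z)\ge Se^{z/\delta^2}\ge S\left(1+\frac z{\delta^2}\right).$$
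So $D(z)=\Psi(0)+Sz-\Psi(z)$ is at least $Sz^2/(4\delta^2)$ for $|z|\le\delta^2$. Since $D$ is convex and $D(0)=0$, we also have $D(z)\ge S|z|/4$ for $|z|\ge\delta^2$. As $S\ge4/\delta$, this proves (1). □

The set $K$ has non-empty interior in $E$. By scaling down a ball in $K$, fix a closed ball $B\subset K$ of $E$, with centre $o$, whose points all have coordinate sum at most $\kappa/2$. Let $\bar p(u)$ be the maximiser of $u\cdot p$ over $P$ with least norm. It is a Borel function of $u$.

**Lemma 3 (Perturbation).** *Let $\varepsilon>0$ be small enough in terms of $P$ and $\kappa$, and let $x$ be feasible. For each $u\in\Theta$ there are an outcome $y(u)=t_up_u$, with $p_u\in P$, and a positive multiple $\ell_u$ of $u$ such that*
$$|y(u)-x(u)|\le\frac{8\varepsilon}{\kappa^2},\qquad0<t_u\le1-\frac\varepsilon2,\qquad1\le|\ell_u|\le\frac2{\kappa\varepsilon},$$
*and, for all $u,w\in\Theta$,*
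$$\ell_u\cdot y(u)=1,\qquad\ell_w\cdot y(u)\le1-\frac{\varepsilon^3}2|\ell_w-\ell_u|^2.\tag{2}$$

*Proof.* Put $\tilde x(u)=(1-2\varepsilon)x(u)+\varepsilon\bar p(u)+\varepsilon o$. Each of the three components is incentive compatible, so $w\cdot\tilde x(u)\le w\cdot\tilde x(w)$. Since $|o|\le\kappa/2$, we also have $u\cdot\tilde x(u)\ge\varepsilon\kappa/2$.

Let $\ell_u$ be the unique positive multiple of $u$ with
$$\ell_u\cdot\tilde x(u)+\varepsilon^3|\ell_u|^2=1.$$
Then $|\ell_u|\le2/(\kappa\varepsilon)$. Define
$$y(u)=\frac{\tilde x(u)+2\varepsilon^3\ell_u}{1+\varepsilon^3|\ell_u|^2}.\tag{3}$$
For small $\varepsilon$, the point $o+2\varepsilon^2\ell_u$ lies in $B$. The numerator in (3) therefore lies in $K$, is within $4\varepsilon$ of $x(u)$, and has coordinate sum at most $1-\varepsilon/2$. The denominator lies in $[1,1+4\varepsilon/\kappa^2]\subset[1,2]$. So $y(u)\in K$, and the upper bounds on $|y(u)-x(u)|$ and $t_u$ hold.

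Next,
$$\ell_w\cdot\big(\tilde x(u)+2\varepsilon^3\ell_u\big)\le1-\varepsilon^3|\ell_w|^2+2\varepsilon^3\ell_w\cdot\ell_u=1+\varepsilon^3|\ell_u|^2-\varepsilon^3|\ell_w-\ell_u|^2,$$
with equality when $w=u$. Dividing by the denominator gives (2). Finally, $\ell_u\cdot y(u)=1$ and $|y(u)|\le1$ imply $t_u>0$ and $|\ell_u|\ge1$. □

*The mechanism.* Let the set of reports be $\Theta$. Put $\delta=\kappa\varepsilon/(8m)$, and fix a $\delta$-check with pass probability $\Phi$ and slope $S$.

Suppose the report is $u$. Let $\omega\in\mathbb R^{\mathcal A}$ satisfy $|\omega_a-\omega\cdot p_u|\le\frac14$ for every $a$. The principal can turn a test with action $a$ into a coin toss with heads probability $\frac12+\omega_a-\omega\cdot p_u$. If the agent plays $p$, these tosses are independent with bias $\omega\cdot d$, where $d=p-p_u$.

She runs one check, on fresh tests, for each of the $2m+1$ vectors
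$$\omega=-t_u\ell_u/S\qquad\text{and}\qquad\omega=\pm e_a/4\quad(a\in\mathcal A),$$
where the $e_a$ are the coordinate vectors. The first is admissible because $2|\ell_u|/S\le4\delta/(\kappa\varepsilon)\le\frac14$. If every check passes, she deploys with probability $t_u/\Phi(0)^{2m+1}$. Otherwise she rejects. This ratio is at most one, since
$$\Phi(0)^{2m+1}\ge1-(2m+1)\delta\ge1-\varepsilon/2\ge t_u.$$

*Incentives.* By construction, $f_u(p_u)=t_u$. Apply (1) to each check. The linear terms of the opposed checks cancel, so
$$f_u(p)\le t_u\exp\big(-t_u\ell_u\cdot d-2Q(d)\big),\qquad Q(d)=\sum_a\min\left\{\frac{d_a^2}{16\delta^3},\frac{|d_a|}{4\delta}\right\}.\tag{4}$$

Let the true type be $w$, and put $\xi=\ell_w-\ell_u$. Since $|\xi_a|\le4/(\kappa\varepsilon)$ and $\delta\le\kappa\varepsilon/16$,
$$t_u\,\xi\cdot d-\frac{\varepsilon^3}4|\xi|^2\le\sum_a\left(|\xi_a||d_a|-\frac{\varepsilon^3}4\xi_a^2\right)\le\sum_a\min\left\{\frac{d_a^2}{\varepsilon^3},\frac{4|d_a|}{\kappa\varepsilon}\right\}\le Q(d).$$
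Together with (2), this gives
$$t_u\,\ell_w\cdot p=\ell_w\cdot y(u)+t_u\ell_u\cdot d+t_u\xi\cdot d\le1+t_u\ell_u\cdot d+Q(d)-\frac{\varepsilon^3}4|\xi|^2.$$
Bound the right side using $1+z\le e^z$, multiply by $f_u(p)/t_u$, and apply (4). As $Q(d)\ge|d|^2$, we obtain
$$f_u(p)\,\ell_w\cdot p\le\exp\left(-|p-p_u|^2-\frac{\varepsilon^3}4|\ell_w-\ell_u|^2\right).\tag{5}$$

The left side is type $w$'s payoff, up to a positive factor that depends only on $w$. It equals one at $(u,p)=(w,p_w)$. By (5) it is less than one at every other reply, because distinct types have distinct vectors $\ell$. So the unique best reply has outcome $y(w)$.

*Number of tests.* By Lemma 2, the mechanism uses $O(\varepsilon^{-4}/\ln(1/\varepsilon))$ tests. This is at most $N$ when $\varepsilon=C'(N\ln N)^{-1/4}$, with $C'$ and $N$ large enough in terms of $P$ and $\kappa$. For the statement about (FC), apply the result to Borel rules $x$ approaching the supremum, noting that $y$ is then Borel. □

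### A.2 Proof of Proposition 2

*Proof of (i).* We first separate the strategies $p_u$. Consider the rules with values in the interior of $K$ that satisfy participation strictly, and incentive compatibility strictly for $w\ne u$. They form an open subset of $E^\Theta$. It is non-empty, since it contains $u\mapsto\frac12\bar p(u)+\frac12(o+\lambda u)$ for small $\lambda>0$.

Take a rule $x^\circ$ in this set and apply Lemma 3 to $(1-\varepsilon)x+\varepsilon x^\circ$. With $\zeta_u=x^\circ(u)+\bar p(u)+o$, the numerator in (3) is $(1-3\varepsilon)x(u)+\varepsilon\zeta_u+O(\varepsilon^2)$. Normalising gives
$$p_u=\begin{cases}q+\dfrac\varepsilon t\big(\zeta_u-(\mathbf 1\cdot\zeta_u)q\big)+O(\varepsilon^2)&\text{if }x(u)=tq\text{ with }t>0,\ q\in P,\\[2mm]\zeta_u/(\mathbf 1\cdot\zeta_u)+O(\varepsilon)&\text{if }x(u)=0.\end{cases}$$
Since $\dim E\ge2$, each of the maps $\zeta\mapsto\zeta-(\mathbf 1\cdot\zeta)q$ and $\zeta\mapsto\zeta/(\mathbf 1\cdot\zeta)$ takes infinitely many values on every neighbourhood of $\zeta_u$. We may therefore adjust $x^\circ$ slightly, one type at a time, so that two conditions hold. Types of the first kind have pairwise distinct coefficients of $\varepsilon$. Each type of the second kind has a limit of $p_u$ different from that of every other type. Then, for some $c_1>0$ and all small $\varepsilon$, we have $|p_u-p_w|\ge c_1\varepsilon$ whenever $u\ne w$.

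The principal now runs $\lceil\varepsilon^{-3}\rceil$ preliminary tests. She labels the agent with the type $u$ whose $p_u$ is nearest to the empirical distribution, and applies the policy for report $u$ to fresh tests. The total number of tests has the same order as before. The deployment probability $f(p)$ is an average of the numbers $f_u(p)$.

By Hoeffding's inequality, an agent playing $p_w$ is labelled $w$ with probability at least $1-\tau$, where $\tau=e^{-c_2/\varepsilon}$ for some $c_2>0$ and all small $\varepsilon$. Any best reply $p$ of type $w$ therefore satisfies
$$1-\tau\le f(p)\,\ell_w\cdot p\le1.\tag{6}$$
Some $u$ then has $f_u(p)\,\ell_w\cdot p\ge1-\tau$, so (5) gives
$$|p-p_u|^2+\frac{\varepsilon^3}4|\ell_w-\ell_u|^2\le2\tau.$$
Since $|\ell_u|,|\ell_w|\ge1$, we have $|\ell_w-\ell_u|\ge|w-u|$. As $\Theta$ is finite, this forces $u=w$ for small $\varepsilon$, and $|p-p_w|\le\sqrt{2\tau}$.

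Hence $\ell_w\cdot p=1/t_w+O(\sqrt\tau/\varepsilon)$, and (6) gives $f(p)=t_w+O(\sqrt\tau/\varepsilon)$. The outcome $f(p)p$ is thus within $o(\varepsilon)$ of $y(w)$, and within $O(\varepsilon)$ of $x(w)$. Choose $\varepsilon$ as in A.1. □

*Proof of (ii).* Fix a feasible Borel rule $x$ and $\eta>0$. By Lusin's theorem, there is a compact $\Theta_0\subseteq\Theta$ with $\mu(\Theta_0)\ge1-\eta$ on which $x$ and $\bar p$ are continuous. By compactness, $\Theta_0$ has a margin.

Build the mechanism of A.1 on $\Theta_0$, with $\varepsilon$ fixed so that $|y-x|\le\eta$. The objects $\ell_u$, $t_u$ and $p_u$ are continuous in $u$, so $f_u(p)$ is continuous on $\Theta_0\times\Delta(\mathcal A)$. Thus $\bar f(p)=\max_{u\in\Theta_0}f_u(p)$ is continuous. By (5), for each $w\in\Theta_0$ the function $\bar f(p)\,w\cdot p$ has the unique maximiser $p_w$ on $P$, and $\bar f(p_w)=t_w$.

Run $N$ tests and deploy with probability $\bar f(\hat p)$, where $\hat p$ is the empirical distribution. Since $\bar f$ is uniformly continuous and $\mathbb E_p|\hat p-p|^2\le1/N$, the deployment probability converges uniformly to $\bar f$. For each $w\in\Theta_0$, best replies therefore converge to $p_w$, and their outcomes to $y(w)$.

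By bounded convergence, the lower limit of the principal's payoff is at least $\int v\cdot x\,d\mu-O(\eta)$. Proposition 1 bounds her payoff above by (FC). A diagonal choice of $x$ and $\eta$ completes the proof. □

### A.3 Proof of Proposition 3

By adding tests that are ignored, we may assume that every policy runs exactly $N$ of them.

*Proof for screening-is-best.* Put $\gamma=Nr/(N+1)$. It maximises $p^N(r-p)$ on $[0,1]$, with value $r\rho_N$.

Fix a mechanism and best replies. Let the misaligned type have outcome $(x_g,x_b)$ and payoff $U=Rx_b-x_g\ge0$. Since $G\le1/R$, the principal gets $Gx_g-x_b\le-U/R$ from it.

Let the aligned type play $q$ and be deployed with probability $t$. If $q\le s$, the principal's total payoff is at most zero. Otherwise $q>s\ge r>\gamma$, and
$$\gamma^k(1-\gamma)^{N-k}\ge\gamma^N\,q^k(1-q)^{N-k}\qquad\text{for }0\le k\le N.$$
By copying the aligned type's report and playing $\gamma$, the misaligned type is therefore deployed with probability at least $t\gamma^N$. So $U\ge tR\rho_N$, and the principal gets at most $t[(1-\pi)G-\pi\rho_N]$. This proves the upper bound.

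To attain it, offer two policies. One deploys exactly when all $N$ actions are good. The other deploys with probability $\rho_N$ without testing. The aligned type takes the first and plays $g$. The misaligned type gets at most $R\rho_N$ from either, so it is a best reply to take the second and play $b$. The principal's payoff is $(1-\pi)G-\pi\rho_N$. She can also get zero by never deploying.

Without reports, deploy surely if all actions are good, with probability
$$\sigma=\frac{\rho_N}{1-(1-r/2)^N}$$
if all are bad, and never otherwise. For large $N$, we have $\sigma\le1$. The aligned type plays $g$. The misaligned type maximises
$$W(p)=[p^N+\sigma(1-p)^N](r-p),$$
where $W(0)=\sigma r$. Every other $p$ does worse:

- If $p>r$, then $W(p)<0$.
- If $r/2\le p\le r$, then $W(p)<r\rho_N+\sigma r(1-r/2)^N=\sigma r$.
- If $0<p<r/2$, then $W(p)\le\sigma r+p(rp^{N-1}-\sigma)<\sigma r$ for large $N$, because $rp^{N-1}\le2(r/2)^N=o(\rho_N)$.

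So it plays $b$, and the loss is $\pi\sigma\sim\pi\rho_N$. □

*Proof for disciplining-is-best.* Suppose the misaligned type selects a policy with deployment probability $f$ and plays $p$. Write $\alpha=1-f(p)$ and $\beta=r-p$. The principal's loss relative to (MD) is at least
$$\pi(G+1)\big[(r-s)\alpha+(1-\alpha)\beta\big],\tag{7}$$
with equality if the aligned type plays $g$ and is always deployed. Both terms are non-negative, the second by participation. Put
$$\Gamma=\sqrt{\frac{2r(1-r)}{N\ln N}}.$$
We must show that the optimal loss is $(2+o(1))\pi(G+1)\sqrt{(r-s)\Gamma}$.

*Attainability.* Fix $\eta>0$, and set $\beta_0=\sqrt{(r-s)\Gamma}$ and $\alpha_0=(1+\eta)\sqrt{\Gamma/(r-s)}$. Use the cutoff policy of Lemma 1 with $n=N$, $q=r-\beta_0$ and $\alpha_0$ in place of $\alpha$. Since $\ln(1/\alpha_0)\sim\frac14\ln N$, for large $N$ we have
$$\frac{F'(q)}{F(q)}\ge(1-o(1))\frac{\alpha_0}\Gamma>\frac1{\beta_0}.$$
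The misaligned type maximises $\ln F(p)+\ln(r-p)$ over $(0,r)$. This function is strictly concave and has positive derivative at $q$. Its maximiser therefore exceeds $q$, so $\alpha\le\alpha_0$ and $\beta\le\beta_0$. The aligned type plays $g$ and is deployed. By (7), the loss is at most $(2+\eta)\pi(G+1)\sqrt{(r-s)\Gamma}$, and $\eta$ is arbitrary.

*Lower bound.* It suffices to consider sequences of mechanisms with loss $O(\sqrt\Gamma)$. By (7), $\alpha,\beta=O(\sqrt\Gamma)$, so $p\to r$. The polynomial $f$ is positive near $p$. Hence $\beta>0$, since at $\beta=0$ a slightly lower $p$ would pay more. The first-order condition is
$$f'(p)=\frac{1-\alpha}\beta.$$

Let $Y$ be $Np$ minus the number of good actions, and let $J$ be the event of rejection. Differentiating the likelihood gives
$$p(1-p)f'(p)=\mathbb E[Y\mathbf 1_J].$$
The right side is at most $\alpha N$ and $f'(p)\to\infty$, so $\alpha\ge1/N$ for large $N$.

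For $\lambda>0$, Jensen's inequality gives
$$\exp\big(\lambda\,\mathbb E[Y\mid J]\big)\le\frac{\mathbb Ee^{\lambda Y}}\alpha\le\frac1\alpha\exp\big(Np(1-p)(e^\lambda-1-\lambda)\big).$$
The last step applies $e^{\lambda z}\le1+\lambda z+z^2(e^\lambda-1-\lambda)$, valid for $|z|\le1$, to each summand of $Y$. Choose $\lambda=\sqrt{2\ln(1/\alpha)/(Np(1-p))}$, which tends to zero. Then
$$\mathbb E[Y\mid J]\le(1+o(1))\sqrt{2Np(1-p)\ln(1/\alpha)}.$$
With the first-order condition, this yields
$$\alpha\beta\sqrt{\ln(1/\alpha)}\ge(1-o(1))\sqrt{\frac{r(1-r)}{2N}}.\tag{8}$$

Since $\beta\le N^{-1/4}$ and $\ln(1/\alpha)\le\ln N$ for large $N$, (8) implies $\alpha\ge N^{-1/4-o(1)}$. So $\ln(1/\alpha)\le(\frac14+o(1))\ln N$. A second use of (8) gives $\alpha\beta\ge(1-o(1))\Gamma$. By the inequality of arithmetic and geometric means, the bracket in (7) is at least $(2-o(1))\sqrt{(r-s)\Gamma}$. □

### A.4 Proof of Proposition 4

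**Lemma 4 (Sequential checks).** *For $0<\delta<1$, there is a $\delta$-check whose expected number of tosses is $O(\delta^{-3})$, uniformly in $z$.*

*Proof.* Put $H=\lceil4/\delta\rceil$, $L=\lceil H/\delta\rceil$ and $n=H+L$. Toss until heads minus tails reaches $H$ or $-L$, and pass in the first case. Then $\Phi(0)=L/n\ge1-\delta$.

For $z\ne0$, let $\theta=\operatorname{artanh}(2z)$. The gambler's ruin formula gives $\Phi(z)=e^{H\theta}\sinh(L\theta)/\sinh(n\theta)$. With $\Lambda(y)=\coth y-1/y$, this reads
$$\ln\frac{\Phi(z)}{\Phi(0)}=H\theta-|\theta|\int_L^n\Lambda(\nu|\theta|)\,d\nu.$$
The function $\Lambda$ is increasing on $(0,\infty)$ because $\sinh y>y$. For $0<y\le1$,
$$\Lambda(y)=\frac{y\cosh y-\sinh y}{y\sinh y}\ge\frac{y^3/3}{y^2\sinh1}\ge\frac y4.$$
So the integral is at least $\frac H4\min\{L|\theta|,1\}$. Also $2|z|\le|\theta|\le0.55$ and $L\ge2$, so
$$|\theta-2z|\le|\theta|^3/3\le\tfrac18|\theta|\min\{L|\theta|,1\}.$$
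Combining these bounds,
$$\ln\frac{\Phi(z)}{\Phi(0)}\le2Hz-\frac H8|\theta|\min\{L|\theta|,1\}\le2Hz-\frac H4|z|\min\{L|z|,1\}.$$
As $H\ge4/\delta$ and $L\ge\delta^{-2}$, this gives (1) with $S=2H$.

It remains to bound the duration $T$. The distance $Z$ from the upper barrier starts at $H$, is absorbed at $0$ and $n$, and rises with probability $q=\frac12-z$.

If $q\le\frac12$, the non-negative quantity $Z(2n-Z)$ falls by at least one per step in expectation. So $\mathbb ET\le2Hn$.

If $q>\frac12$, put $\chi=(1-q)/q$. The probability of absorption at $n$ is
$$\frac{\sum_{i=0}^{H-1}\chi^i}{\sum_{i=0}^{n-1}\chi^i}\le\frac H{\sum_{i=0}^{n-1}\chi^i}=H\left(1-\chi+\frac{\chi^n}{\sum_{i=0}^{n-1}\chi^i}\right)\le H\left(1-\chi+\frac1n\right).$$
Wald's identity then gives $(2q-1)\mathbb ET\le Hn(1-\chi)=Hn(2q-1)/q$. Again $\mathbb ET\le2Hn=O(\delta^{-3})$. □

*Proof of (i).* The incentive arguments for Propositions 1 and 2(i) use only the definition of a $\delta$-check. With the checks of Lemma 4, the expected number of tests is $O(\varepsilon^{-3})$ for every report and strategy, including the preliminary round. Take $\varepsilon$ to be a large constant times $N^{-1/3}$. □

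*Proof of (ii).* Suppose that, along a subsequence, mechanisms with expected budget $N$ have loss $o(N^{-1/3})$. Define $f,p,\alpha,\beta$ as in (7). Then $\alpha,\beta=o(N^{-1/3})$ and $p\to r$. Every finite action sequence has positive probability under every interior strategy, so $f>0$ on $(0,1)$. As before, $\beta>0$.

Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. We use a standard inequality (see Kaufmann, Cappé and Garivier, 2016, Lemma 1): a sequential procedure that stops almost surely, after $T$ independent Bernoulli observations, and accepts with probability $f(\cdot)$ satisfies
$$\mathrm{kl}\big(f(p),f(p')\big)\le\mathbb E_p[T]\ \mathrm{kl}(p,p').$$
Optimality of $p$ gives $f(p-\eta)\le(1-\alpha)\beta/(\beta+\eta)$ for $0<\eta<p$. Since $\mathrm{kl}(1-\alpha,\cdot)$ is decreasing on $(0,1-\alpha]$,
$$\mathrm{kl}\left(1-\alpha,\ \frac{(1-\alpha)\beta}{\beta+\eta}\right)\le N\,\mathrm{kl}(p,p-\eta).$$

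Hold $N$ fixed and let $\eta\downarrow0$. The right side is asymptotic to $N\eta^2/(2p(1-p))$. If $\alpha=0$, the left side is $\ln(1+\eta/\beta)$, which is too large. So $\alpha>0$, and the left side is asymptotic to $(1-\alpha)\eta^2/(2\alpha\beta^2)$. Hence
$$\alpha\beta^2\ge\frac{(1-\alpha)p(1-p)}N.$$
This contradicts $\alpha,\beta=o(N^{-1/3})$. □

## References

Abreu, D. and H. Matsushima (1992): "Virtual Implementation in Iteratively Undominated Strategies: Complete Information," *Econometrica*, 60, 993–1008.

Bagnoli, M. and T. Bergstrom (2005): "Log-Concave Probability and Its Applications," *Economic Theory*, 26, 445–469.

Bergemann, D., A. Koh, and S. Morris (2026): "Mechanism Design for Alignment and Control," arXiv:2609.01595.

Chen, E. O., A. Ghersengorin, and S. Petersen (2024): "Imperfect Recall and AI Delegation," Global Priorities Institute Working Paper No. 30-2024.

Condorelli, D. (2026): "Games with Reprogrammable Agents," arXiv:2612.50597.

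Dughmi, S., J. Hartline, R. Kleinberg, and R. Niazadeh (2017): "Bernoulli Factories and Black-Box Reductions in Mechanism Design," in *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Frick, M., R. Iijima, and Y. Ishii (2023): "Monitoring with Rich Data," Working Paper.

Jackson, M. O. and H. F. Sonnenschein (2007): "Overcoming Incentive Constraints by Linking Decisions," *Econometrica*, 75, 241–257.

Kaplow, L. and S. Shavell (1994): "Optimal Law Enforcement with Self-Reporting of Behavior," *Journal of Political Economy*, 102, 583–606.

Kaufmann, E., O. Cappé, and A. Garivier (2016): "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models," *Journal of Machine Learning Research*, 17, 1–42.

Kovařík, V., E. O. Chen, S. Petersen, A. Ghersengorin, and V. Conitzer (2025): "AI Testing Should Account for Sophisticated Strategic Behaviour," arXiv:2508.14927.

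Liu, S., H. Wang, Z. Ma, and X. Li (2025): "How Humans Help LLMs: Assessing and Incentivizing Human Preference Annotators," arXiv:2502.06387.

Moreau, J.-J. (1965): "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, 93, 273–299.

Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6, 58–73.

Piccione, M. and A. Rubinstein (1997): "On the Interpretation of Decision Problems with Imperfect Recall," *Games and Economic Behavior*, 20, 3–24.

Radner, R. (1985): "Repeated Principal-Agent Games with Discounting," *Econometrica*, 53, 1173–1198.

Riley, J. and R. Zeckhauser (1983): "Optimal Selling Strategies: When to Haggle, When to Hold Firm," *Quarterly Journal of Economics*, 98, 267–289.

Tewolde, E., B. H. Zhang, I. Anagnostides, T. Sandholm, and V. Conitzer (2026): "Decision Making under Imperfect Recall: Algorithms and Benchmarks," arXiv:2602.15252.

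Wald, A. (1947): *Sequential Analysis*, New York: Wiley.
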